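# Linear-Size Proofs for Linear Logic Programs with Nested Zero Tests or Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottom-up evaluation of a propositional LO program with the constant $\mathbf 1$ need not terminate. We study how soon it finds a provable goal when the program is fixed. We first consider programs that use additive conjunction only to test that certain atoms are absent. If the tested sets form a chain, every proof can be shortened, by deleting backchaining steps, to one whose number of steps is linear in the size of the goal. Two incomparable tests can already exclude every recursive bound. We also obtain a linear bound for programs with tensor and no tests, and hence for sequents over any fixed finite set of $\&$-free formulas of propositional linear logic. In other words, every fixed vector addition system with nested zero tests, and every fixed branching one without tests, has reachability witnesses of linear size. Provability from such a fixed program is in NL, and in PSPACE when multiplicities are written in binary. The constants depend on the program and are obtained by compactness. We do not show that they are computable.

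## 1 Introduction

Linear logic programming languages such as LO [AP91] and LinLog [And92] read a sequent as the state of a computation and a clause as a rule that rewrites it. Bozzano, Delzanno and Martelli [BDM01] gave a bottom-up semantics for propositional LO and for its extension LO$_{\mathbf 1}$ with the constant $\mathbf 1$. For LO, the evaluation of every program stops after finitely many iterations. In LO$_{\mathbf 1}$, the connective $\&$ can check that a resource is absent, a device that they use to encode transfer arcs. Each iteration is still effective, but the evaluation may go on forever.

When the fixpoint is out of reach, the useful guarantee is a *rate of convergence*. For a fixed program, how many iterations are needed before a provable goal of a given size appears? We answer this question for two classes of programs.

1. **Tests.** If $\&$ is used only for absence tests, and the tested sets form a chain, then every proof of a goal $\mathcal A$ can be shortened to $O(|\mathcal A|+1)$ steps by deletion (Theorem 6.3). The chain condition cannot be weakened (Proposition 3.2).
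2. **Tensor.** If clause bodies may contain $\otimes$ but no tests, then every provable goal has a proof of linear size (Theorem 7.2). This extends to propositional linear logic without $\&$, over any fixed finite set of formulas (Corollary 8.1).

Both results rest on a shortening theorem for Petri nets with nested zero tests (Theorem 3.4). When the program is part of the input, provability is Ackermann-hard even without tests and tensor [CO21, Ler21]. Our results show that, in these two classes, the goal contributes only a linear factor to the size of a shortest proof.

Technically, we work with a continuous semantics in which loops may be executed a fractional number of times. We prove a linear bound for it whose constant does not depend on how many loops occur or how long they are. We then show that a long continuous computation can be reduced by changing boundedly many steps. Such a change can be carried out exactly on the original integer computation.

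*Plan of the paper.* Section 2 fixes notation, and Section 3 introduces programs and nets. Section 4 studies the continuous semantics. Section 5 localizes reductions, and Section 6 transfers them to nets. Section 7 treats tensor, and Section 8 gives applications. Sections 9 and 10 discuss related works and conclusions.

## 2 Preliminaries

A *fact* is a multiset over a finite signature $\{a_1,\dots,a_d\}$. We identify it with a vector in $\mathbb N^d$ and with the ⅋ of its elements. We write $[d]=\{1,\dots,d\}$. Vectors are ordered componentwise, $|v|$ is the sum norm, and $\|v\|$ is the maximum norm. Linear maps may have irrational coefficients. For a linear map $\Delta$, the number $\|\Delta\|$ is the least constant with $\|\Delta v\|\le\|\Delta\|\,|v|$.

Besides elementary convexity and compactness, we use four classical results.

- *Carathéodory.* A finite sum of vectors in $\mathbb R^N$ is a nonnegative combination of at most $N$ of them.
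- *Vitali.* A finite family of intervals has a disjoint subfamily such that every member meets a selected member at least as long.
- *Poincaré and Kac* [Kac47]. Let $\sigma$ be an invertible measure-preserving map of a probability space, let $A$ be measurable, and let $E$ be the union of the orbits meeting $A$. Almost every orbit in $E$ visits $A$ infinitely often in both directions. If $\rho$ is the first return time and $\varphi$ is bounded and measurable, then $\int_E\varphi=\int_A\sum_{0\le j<\rho}\varphi\circ\sigma^j$.
- *Kruskal* [Kru60]. Finite ordered trees with labels from a well-quasi-order are well-quasi-ordered by homeomorphic embedding.

**Lemma 2.1.** *The sum of a convergent series in $\mathbb R_+^N$ is a nonnegative combination of finitely many of its terms.*

*Proof.* The sum lies in the closure of the convex cone $D$ generated by the terms. A linear form that is nonnegative on $D$ and vanishes on the sum vanishes on every term, and hence on $D$. So the sum lies in the relative interior of $D$. ∎

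## 3 LO$_{\mathbf 1}$ with Tests and Tensor

**Definition 3.1 (Programs).** A *program* is a finite set of clauses of the following forms. Here $H,B,B_1,B_2$ are facts, $S$ is a set of atoms, and the *contexts* $\mathcal A,\mathcal A_1,\mathcal A_2$ range over facts.

| Clause | Premises | Conclusion |
|---|---|---|
| $H\mathrel{\circ\!-}\mathbf 1$ | none | $H$ |
| $H\mathrel{\circ\!-}\top$ | none | $H+\mathcal A$ |
| $H\mathrel{\circ\!-}B\mathbin{\&}no_S$ | $B+\mathcal A$, with no atom of $S$ in $\mathcal A$ | $H+\mathcal A$ |
| $H\mathrel{\circ\!-}B_1\otimes B_2$ | $B_1+\mathcal A_1$ and $B_2+\mathcal A_2$ | $H+\mathcal A_1+\mathcal A_2$ |

The nonempty sets $S$ are the *tests* of the program. For $S=\emptyset$ we write $H\mathrel{\circ\!-}B$. A *proof* is a finite tree of these backchaining steps, and its *size* is its number of steps.

Tensor-free programs can be written in ordinary LO$_{\mathbf 1}$, following the transfer example of [BDM01]. Add a fresh atom $run$ to the goal and to every $H$ and $B$. Then add the clauses $no_S\mathrel{\circ\!-}\mathbf 1$ and $no_S\,⅋\,a\mathrel{\circ\!-}no_S$ for each original atom $a\notin S$. The branch containing $no_S$ does not receive $run$, so it can only check the context.

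**Proposition 3.2.** *Let $S_1,S_2$ be incomparable sets of atoms. There is a tensor-free program over a larger signature, with tests $S_1,S_2$, whose set of provable facts is undecidable. No recursive function of the goal bounds the size of its shortest proofs.*

*Proof.* Take a two-counter machine with an undecidable halting set [Min67]. Represent its counters by an atom of $S_1\setminus S_2$ and an atom of $S_2\setminus S_1$, and its states by fresh atoms. Each branch of an instruction becomes one clause, and the halting state becomes a $\top$-clause. A recursive bound on proof size would decide halting. ∎

If the tests form a chain, we can number the atoms so that every test is an initial segment. This leads to the following model.

**Definition 3.3 (Nets).** A *net* of dimension $d$ is a finite set $T$ of transitions. Each transition has vectors $pre,post\in\mathbb N^d$ and a *level* $j\le d$. It is enabled at $x\in\mathbb N^d$ if $x\ge pre$ and $x(i)=pre(i)$ for all $i\le j$. Firing it yields $x-pre+post$. We say that it *tests* the counters in $[j]$.

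A *run* $w$ from $x$ to $y$ is a firing sequence. A *subrun* is a subsequence, not necessarily contiguous, that is again a run from $x$ to $y$. We write $|w|$ for the length, $\psi(w)\in\mathbb N^T$ for the vector counting transitions, and $m(w)$ for the highest level used. Put
$$n(w)=\|y-x\|+\sum_{i\le m(w)}x(i).$$

**Theorem 3.4 (Shortening).** *For every net there is a constant $C$ such that every run $w$ has a subrun of length at most $C(n(w)+1)$.*

The proof occupies the next three sections.

**Example 3.5.** The second term of $n(w)$ is necessary. Take transitions that increment and decrement counter 1, and a third that tests counter 1 for zero and increments counter 2. Every run from $(k,0)$ to $(k,1)$ has length at least $2k+1$.

## 4 A Continuous Semantics

A step of the continuous semantics carries a vector, together with a polytope of possible replacements.

**Definition 4.1 (Tame families).** Let $\mathcal X$ be a family of polytopes in $\mathbb R_+^N$ that is closed under multiplication by nonnegative reals. It is *tame* if for every linear map $Z$ on $\mathbb R^N$ there is a constant $c$ with the following property. For all $X\in\mathcal X$ and $p\in X$, some $q\in X$ satisfies
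$$q\le p,\qquad Zq=Zp,\qquad |q|\le c\|Zp\|.$$

Tameness is preserved by adding the multiples of finitely many segments $[0,v]$, possibly in new coordinates. Indeed, take $q=0$ if $Zv=0$, and $q=p$ otherwise.

**Definition 4.2 (Flows).** Fix a tame family $\mathcal X$ and a linear map $\Delta:\mathbb R^N\to\mathbb R^d$. A *flow* $f$ is a sequence of nodes $x_0,\dots,x_r\in\mathbb R_+^d$ with the following data.

- Each node has a *level* between $0$ and $d$. A node of level $l$ vanishes on $[l]$.
- Each step is *fixed* or *free*. A free step $j$ carries $X_j\in\mathcal X$ and $p_j\in X_j$, with $x_j-x_{j-1}=\Delta p_j$.

The *total* $p(f)$ is the sum of the $p_j$. Let $e(f)$ be the sum of $\|x_j-x_{j-1}\|$ over the fixed steps, and let $m(f)$ be the highest level. Put
$$n(f)=e(f)+\|\Delta p(f)\|+\sum_{i\le m(f)}x_0(i).$$

A *reduction* of $f$ is a flow with the same levels, polytopes and fixed displacements, in which each $p_j$ is replaced by some $q_j\le p_j$. It is *$Z$-neutral* if it preserves both end nodes and $Zp(f)$. A flow is *$Z$-irreducible* if it is its only $Z$-neutral reduction.

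Convex combinations of reductions are reductions.

We first show that irreducibility prevents cancellation between different parts of a computation. An *item* is a triple $(p,X,n)$, where $X\subseteq\mathbb R_+^N$ is a polytope with greatest element $p$, and $n\ge0$. A finite list of items is *$Z$-rigid* if the only choice of $q_j\in X_j$ with $Z\sum q_j=Z\sum p_j$ is $q_j=p_j$.

**Lemma 4.3.** *Let $\mathcal F$ be a set of items. Suppose that for every linear map $Z'$ of smaller rank than $Z$ there is $c$ such that each item of $\mathcal F$ has some $q\in X$ with $Z'q=Z'p$ and $|q|\le c(n+\|Z'p\|)$. Then there is $C$ such that every $Z$-rigid list from $\mathcal F$ satisfies*
$$\sum\|Zp_j\|\le C\Big(\Big\|Z\sum p_j\Big\|+\sum n_j\Big).$$

*Proof.* Otherwise there are rigid lists, indexed by $k$, with $V_k=\sum\|Zp_j\|>0$ and $\|Z\sum p_j\|+\sum n_j=o(V_k)$. We work inside the image of $Z$. The vectors $v$ with $\sum_j|v\cdot Zp_j|=o(V_k)$ form a proper subspace $U$. Pass to a subsequence for which $\dim U$ is maximal.

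By rigidity, the polyhedral cone generated by the sets $Z(p_j-X_j)$ contains no line. Its dual therefore has nonempty interior, and contains some $\zeta_k\notin U$. Scale $\zeta_k$ so that its component $g_k$ orthogonal to $U$ is a unit vector. We may assume $g_k\to g$.

Apply the hypothesis to $Z$ followed by the projection on $U$. We obtain $q_j\in X_j$ with $\sum|q_j|=o(V_k)$ and
$$g_k\cdot Z(p_j-q_j)=\zeta_k\cdot Z(p_j-q_j)\ge0.$$
These nonnegative numbers have sum $o(V_k)$. Hence $\sum|g_k\cdot Zp_j|=o(V_k)$, and the same holds with $g$ in place of $g_k$. This contradicts the maximality of $U$. ∎

**Theorem 4.4.** *For every tame $\mathcal X$ and all linear maps $\Delta,Z$ there is $C$ such that every flow $f$ has a $Z$-neutral reduction whose total has norm at most $C(n(f)+\|Zp(f)\|)$.*

We prove the theorem for all $\mathcal X$ and $\Delta$ by lexicographic induction on $(d,m,\operatorname{rank}Z)$, where $m=m(f)$. The next three lemmas belong to the induction step. Their constants do not depend on the flow.

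A neutral reduction with total of least norm is irreducible and has the same value of $n$. It therefore suffices to bound $|p(f)|$ for irreducible $f$.

Give a free step duration $|p_j|$ and a fixed step duration $\|x_j-x_{j-1}\|$. Remove steps of duration zero, keeping the higher level when nodes merge. Linear interpolation defines a position $x(t)$, a cumulative total $p(t)$, and a *height* $h(t)=\|x(t)\|$. A step can be split proportionally at a new node of level zero, so each time interval defines a *window* $f[s,t]$. By convexity of the polytopes, splitting preserves irreducibility. In particular, all windows of $f$ are irreducible.

**Lemma 4.5.** *There is $C_2$ with the following property. Let $g$ be irreducible with $m(g)\le m$, and put $\nu=n(g)+\|Zp(g)\|$. If some counter $i>m$ starts above $C_2\nu$, then $|p(g)|\le C_2\nu$.*

*Proof.* Erase counter $i$ and add its row of $\Delta$ to $Z$. Induction on $d$ gives a neutral reduction with total of norm $O(\nu)$. Along this reduction the erased counter changes by $O(\nu)$. For large $C_2$ it stays positive, and it ends at its original final value. By irreducibility, the reduction is $g$ itself. ∎

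If Lemma 4.5 applies to $f$, we are done. Otherwise both end nodes have norm $O(n(f)+\|Zp(f)\|)$. We then add a fixed step at each end, so that $f$ starts and ends at $0$ with level $m$. It remains to prove
$$|p(f)|=O\big(e(f)+\|Zp(f)\|\big).\tag{1}$$

**Lemma 4.6.** *There is a constant $C_0$ such that each such $f$ admits a nondecreasing function $G$, of total increase $O(e(f)+\|Zp(f)\|)$, with*
$$e(f[s,t])\le G[s,t],\qquad \|Zp(f[s,t])\|\le C_0\big(h(s)+h(t)\big)+G[s,t].$$
*Here $G[s,t]=G(t)-G(s)$.*

*Proof.* Associate with a window $g$ the item $(p(g),X,n(g))$, where $X$ consists of the totals of its reductions with the same end nodes. A partition of $f$ gives a rigid list. The hypothesis of Lemma 4.3 holds by induction on the rank.

Take any non-overlapping windows $f[s_j,t_j]$ and complete them to a partition. Each cut point is some $s_j$ or $t_j$, or has height zero. Lemma 4.3 therefore gives, for a suitable $C_0$,
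$$\sum_j\Big(\|Zp(f[s_j,t_j])\|-C_0\big(h(s_j)+h(t_j)\big)\Big)\le C_0\big(e(f)+\|Zp(f)\|\big).$$
Define $G(t)$ as $e(f[0,t])$ plus the supremum of the left side over such families inside $[0,t]$, including the empty family. ∎

Call the nodes of level $m$ *gates*. A *segment* is a window $f[s,t]$ between consecutive gates, and its *weight* is $y=h(s)+h(t)+G[s,t]$. There is a constant $C_1$ such that every segment satisfies
$$t-s\le C_1y.\tag{2}$$
For $m>0$, lower the levels of its end nodes and use induction on $m$, together with Lemma 4.6. For $m=0$, a segment is a single step, and we use tameness for $(Z,\Delta)$ instead.

A segment of weight $y$ is a *$K$-peak* if every segment meeting its $Ky$-neighbourhood has weight at most $2y$.

**Lemma 4.7.** *There is $K$ such that $G$ increases by at least $y/K$ on the $Ky$-neighbourhood of every $K$-peak of weight $y$.*

*Proof.* Suppose that for each $k$ some flow $f_k$ violates the statement with $K=k$. Rescale so that the offending peak has weight $1$, and measure time and cumulative totals from its start.

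*The limit.* The paths are uniformly Lipschitz. Along a subsequence, the time domains converge to a closed interval $I$ and the paths converge locally uniformly to $\bar x,\bar p$. We may also assume that the sets of gates converge to a closed set $\Gamma$, whose points we again call gates. If $m=0$, every time can be made a gate by splitting, and we take $\Gamma=I$. Put $\bar h=\|\bar x\|$.

The increase of $G$ tends to zero on bounded intervals. On $\Gamma$ we have $\bar h\le2$, and the first $m$ counters vanish. Some gate has positive height, and the finite ends of $I$ are gates of height zero. By (2), every point of $I\setminus\Gamma$ lies in a bounded *gap* between consecutive gates.

For gates $s<t$, put $\pi=\bar p(t)-\bar p(s)$. Then $|\pi|=t-s$ and $\Delta\pi=\bar x(t)-\bar x(s)$. Lemma 4.6, inequality (2) and Lemma 4.5 give, respectively:

- (a) $\|Z\pi\|\le C_0(\bar h(s)+\bar h(t))$;
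- (b) if $(s,t)$ is a gap, then $t-s\le C_1(\bar h(s)+\bar h(t))$;
- (c) if $\bar h(s)>C_2(\|\Delta\pi\|+\|Z\pi\|)$, then $t-s\le\bar h(s)$.

Let $H$ equal $\bar h$ on $\Gamma$, and the larger end height on each gap. We claim that for some constant $C_3$,
$$\text{the set }\{t:0<H(t)\le y\}\text{ has measure at most }C_3y.\tag{3}$$
Consider the gates with height in $(y,2y]$. By (a), their vectors $(\bar x,Z\bar p)$ form a set of diameter $O(y)$. Cover it by a bounded number of cells of diameter $y/(2C_2)$. By (c), gates in the same cell are at most $2y$ apart. By (b), the set where $H\in(y,2y]$ therefore has measure $O(y)$. Summing over dyadic scales proves (3).

It follows that a gate of positive height lies in a bounded interval $(a,b)$ whose ends are gates of height zero and whose interior gates all have positive height.

*Removable pairs.* Call a pair of gates $s<t$ *removable* if the following holds for all gates $s_k\to s$ and $t_k\to t$ of $f_k$, and all large $k$. For some $\theta>0$, the window $f_k[s_k,t_k]$ has a reduction whose initial node is lowered by $\theta\bar x(s)$ and whose total is lowered by $\theta\pi$. Its final node is then lowered by $\theta\bar x(t)$.

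Averaging with the original window gives every smaller $\theta$. Hence such reductions can be concatenated, and removability is transitive.

We show that $(a,b)$ is removable. This contradicts irreducibility, because $\bar x(a)=\bar x(b)=0$ and $Z\pi=0$ by (a). There are three kinds of pairs to treat.

*Case 1: some counter is positive throughout $[s,t]$.* Its index exceeds $m$. Erase it from the window. Add a free step at each end, measured in two new coordinates, with effects $\bar x(s)$ and $-\bar x(t)$ per unit. Give both steps an amount $\theta_k\to1$, chosen so that the new end nodes are nonnegative. These nodes tend to zero, and the total tends to $(\pi,1,1)$.

Apply induction on $d$ with a linear map whose kernel is spanned by $(\pi,1,1)$. The resulting reduction has total $o(1)$, and the removed total is exactly $\theta(\pi,1,1)$ for some $\theta>0$. Discard the added steps and restore the erased counter. After averaging with a large enough share of the original window, that counter stays positive.

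*Case 2: $(s,t)$ is a gap.* Then $m>0$, and the window contains a segment converging to $[s,t]$. Apply the construction of Case 1 to this segment, erasing no counter and using induction on $m$. The end nodes of the segment still vanish on $[m]$, because $\bar x(s)$ and $\bar x(t)$ do.

The two remaining parts of the window have duration $o(1)$. Lower them by $\theta\bar x(s)$ and $\theta\bar x(t)$, respectively. For small $\theta$ this preserves nonnegativity and levels.

*Case 3: gates accumulate at $a$ from the right.* We find removable pairs $(a,t_2)$ with $t_2$ arbitrarily close to $a$. Shift so that $a=0$ and $\bar p(0)=0$. Then $\bar x=\Delta\bar p$.

By (3), for a gate $t_0\in(0,b)$, a highest gate $t$ in $[0,t_0]$ satisfies $0<t\le C_3\bar h(t)$. Thus, along some gates $t\to0$, we have $\bar p(t)/t\to u$, where $|u|=1$ and $\Delta u$ is nonnegative and nonzero. The support $S$ of $\Delta u$ is disjoint from $[m]$.

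Choose gates $t_1\le t_2/4$ with $|\bar p(t_i)-t_iu|<\varepsilon_it_i$ and $\varepsilon_1\le\varepsilon_2$. The parameters are taken sufficiently small in the order $\varepsilon_2,t_2,\varepsilon_1,t_1$, and then $k$ is taken large. Let $g$ be a window of $f_k$ between gates approaching $t_1$ and $t_2$, with the counters of $S$ erased. Induction on $d$ gives two reductions of $g$ with its initial node.

- Use a linear map with kernel $\mathbb Ru$. The first reduction has total of norm at most $c_1\varepsilon_2t_2$, where $c_1$ depends on $u$ but not on the parameters. It removes $\alpha_1u$, with $\alpha_1\ge t_2/2$.
- Append a free step with effect $-\bar x(t_2)$ per unit, as in Case 1. The total is within $\varepsilon_1t_1$ of $(\bar p(t_2),1)-t_1(u,0)$. These two spanning vectors are independent and have no effect on the remaining counters. Use a linear map whose kernel is their span, and then discard the added step. The second reduction has total of norm at most $c_2\varepsilon_1t_1$, where $c_2$ depends on $u$ and $t_2$. It removes $\theta\bar p(t_2)-\alpha_2u$, with $\theta\ge1/2$ and $t_1/2\le\alpha_2\le2t_1$.

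Average them with weights $\beta=\alpha_2/(\alpha_1+\alpha_2)\le4t_1/t_2$ and $1-\beta$. The multiples of $u$ cancel, so the removed total is exactly $(1-\beta)\theta\bar p(t_2)$. The remaining total has norm at most
$$(4c_1\varepsilon_2+c_2\varepsilon_1)\,t_1.$$
Each erased counter $i$ starts above $t_1(\Delta u)(i)/2$, and the fixed steps contribute $o(1)$. So it stays positive when restored. Leaving the part before $t_1$ unchanged shows that $(a,t_2)$ is removable.

Case 3 applies at $b$ by reversing time. If gates do not accumulate at an end, Case 2 applies there instead. We obtain gates $a<a'\le b'<b$ with $(a,a')$ and $(b',b)$ removable. The gate heights in $[a',b']$ are bounded away from zero, so Case 1 applies to all sufficiently close pairs of these gates. A finite chain of such pairs and gaps leads from $a'$ to $b'$. Hence $(a,b)$ is removable. ∎

*Proof of Theorem 4.4.* Start from any segment. While the current segment is not a $K$-peak, move to a segment of more than twice its weight that meets its neighbourhood. This process ends at a peak, say of weight $y$. By (2) and a geometric sum, the original segment lies within distance $(K+C_1)y$ of it.

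Thus fixed dilations of the neighbourhoods of the peaks cover the time domain. By Vitali's lemma, the duration of $f$ is at most a constant times the sum of the weights of some peaks with disjoint neighbourhoods. By Lemma 4.7, this sum is at most $K$ times the total increase of $G$. Lemma 4.6 gives (1). ∎

## 5 Reductions with Bounded Support

Theorem 4.4 may change arbitrarily many steps. To change boundedly many, we apply it to a weighted sample of the flow.

**Lemma 5.1.** *For all $d,N$ and $\varepsilon>0$ there is $M$ with the following property. Let $x_0,\dots,x_r\in\mathbb R_+^d$ and $v_1,\dots,v_r\in\mathbb R^N$, and put $\delta_j=x_j-x_{j-1}$. There are weights $t_j\ge0$, at most $M$ of them nonzero, and vectors $\xi_j\ge0$ with $\xi_j'=\xi_j+t_j\delta_j\ge0$, such that:*

1. *$\sum t_jv_j=\sum v_j$;*
2. *$\xi_j(i)=0$ whenever $x_{j-1}(i)=0$;*
3. *the cost $\sum_{j=0}^r\|\xi_{j+1}-\xi'_j\|$ is at most $\varepsilon\sum\|\delta_j\|$, where $\xi'_0=x_0$ and $\xi_{r+1}=x_r$.*

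*Proof.* We use induction on $d$. The case $d=0$ is Carathéodory's theorem.

Divide the steps into nonempty pieces. A piece starting at $x_a$ ends as soon as the sum of its $\|\delta_j\|$ reaches $\|x_a\|$. The last piece may be incomplete. Give the last step of each piece weight $1$ and its original starting node.

If the piece has other steps, choose $i$ with $x_a(i)=\|x_a\|$. This coordinate is positive along those steps. Apply the induction hypothesis to them without coordinate $i$, with tolerance $\varepsilon/2$, and with $v_j$ extended by $\delta_j(i)$ and $\|\delta_j\|$. Restore coordinate $i$ by accumulating the weighted increments from $x_a(i)$. It stays positive, ends at the correct value, and adds no cost.

Concatenating the pieces gives cost at most $\frac\varepsilon2\sum\|\delta_j\|$, with boundedly many nonzero weights in each piece.

The starting heights of the complete pieces sum to at most $\sum\|\delta_j\|$. Number these pieces, and choose a residue class modulo $\lceil4/\varepsilon\rceil$ whose starting heights sum to at most $\frac\varepsilon4\sum\|\delta_j\|$. Cut at the starts of the pieces in this class. This forms groups of boundedly many pieces.

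To each group between two cuts, assign its sum of the $v_j$ and a *charge*, equal to its cost plus the norms of its two end nodes. By Carathéodory's theorem, we can multiply these groups by nonnegative factors, at most $N+1$ of them nonzero, while preserving the total vector and the total charge. Multiply their $t_j$ and $\xi_j$ accordingly, and leave the first and last groups unchanged.

Conditions 1 and 2 still hold. By the triangle inequality, the cost increases by at most twice the sum of the heights at the cuts. This gives condition 3. ∎

**Proposition 5.2.** *For every tame $\mathcal X$ and all $\Delta,Z$ there is $C$ with the following property. If $|p(f)|>C(n(f)+\|Zp(f)\|)$, then there are vectors $u_j\ge0$ in the cones generated by $p_j-X_j$, with $u_j=0$ on fixed steps, such that:*

1. *at least one and at most $C$ of the $u_j$ are nonzero;*
2. *$\Delta\sum u_j=0$ and $Z\sum u_j=0$;*
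3. *the vectors $y_j=\Delta(u_1+\dots+u_j)$ satisfy $y_j(i)\le0$ whenever $x_j(i)=0$, and $y_j(i)=0$ whenever $i$ is at most the level of $x_j$.*

*Proof.* Apply Lemma 5.1 with $v_j=(p_j,0)$ on free steps and $v_j=(0,\|\delta_j\|)$ on fixed steps. Form the flow
$$f':\quad x_0,\ \xi_1,\ \xi_1',\ \dots,\ \xi_r,\ \xi_r',\ x_r.$$
The step from $\xi_j$ to $\xi_j'$ is step $j$ multiplied by $t_j$, and the other steps are fixed. Give $\xi_j$ the level of $x_{j-1}$, and the other nodes level zero. Then $p(f')=p(f)$ and
$$n(f')\le n(f)+\varepsilon\big(\|\Delta\|\,|p(f)|+e(f)\big).$$
Choose $\varepsilon$ small relative to the constant of Theorem 4.4, and then $C$ large. The theorem gives a proper neutral reduction of $f'$, with vectors $q_j$. Take $u_j=t_jp_j-q_j$. For $j<r$, condition 3 holds because $\xi_{j+1}-y_j$ is a node of that reduction. For $j=r$, we have $y_r=0$. ∎

## 6 From Flows to Runs

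The induction for nets requires a stronger statement than Theorem 3.4.

**Proposition 6.1.** *For every net and every linear map $Z$ on $\mathbb R^T$ there is $C$ with the following property. If*
$$|w|>C\big(1+n(w)+\|Z\psi(w)\|\big),$$
*then $Z\psi(w)$ is a convex combination of vectors $Z\psi(w')$, where the $w'$ are proper subruns of $w$.*

We use induction on the dimension $d$. Let $\Delta$ map transition counts to their effect, and let $b\ge1$ bound all entries of $pre$ and $post$.

For $F\subsetneq[d]$, consider the net obtained by keeping only the counters in $F$ and the transitions that test no other counter. A *loop on $F$* is a run $v$ of this net from some $c\in\mathbb N^F$ to itself, with $c(i)\le b$ for all $i\le m(v)$. Subruns of loops are loops. Let $X_v$ be the convex hull of the vectors $\psi(v')$ over all subruns $v'$ of $v$.

**Lemma 6.2.** *If Proposition 6.1 holds in dimensions below $d$, then the nonnegative multiples of the polytopes $X_v$ form a tame family.*

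*Proof.* We use induction on the rank of $Z$. Given $p\in X_v$, choose $q\in X_v$ of least norm subject to $q\le p$ and $Zq=Zp$. Write $q=\sum\lambda_j\psi(v_j)$ as a convex combination with positive coefficients. The items $(\lambda_j\psi(v_j),\lambda_jX_{v_j},0)$ form a $Z$-rigid list. Lemma 4.3 gives
$$\sum\lambda_j\|Z\psi(v_j)\|=O(\|Zp\|).$$
Since $n(v_j)\le db$, rigidity and Proposition 6.1 give $|v_j|=O(1+\|Z\psi(v_j)\|)$. Rigidity also gives $Z\psi(v_j)\ne0$ for nonempty $v_j$, since $v_j$ could otherwise be deleted entirely. Only finitely many vectors $\psi(v_j)$ can occur with $\|Z\psi(v_j)\|<1$. Hence $|v_j|=O(\|Z\psi(v_j)\|)$, and $|q|=O(\|Zp\|)$. ∎

*Proof of Proposition 6.1.* Suppose that $w_k$ is a counterexample for $C=k$. Write $L=|w_k|$. Then $L\to\infty$ and $n(w_k)+\|Z\psi(w_k)\|=o(L)$.

*Step 1: a limit measure.* Record the configuration and the transition at each position of $w_k$, and repeat this sequence periodically. A uniformly random shift defines a probability measure on the compact space
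$$\big((\mathbb N\cup\{\infty\})^d\times T\big)^{\mathbb Z}.$$
Along a subsequence these measures converge weakly to a shift-invariant measure $\mu$. Thus the frequency of each clopen event converges to its probability. Almost every sequence obeys the firing rule, and its set of finite counters is the same at all positions.

*Step 2: the part where all counters are finite.* Let $E$ be the event that all counters are finite. Let $\pi_0(\tau)$ be the probability that $E$ holds and the transition at position zero is $\tau$.

Enumerate $\mathbb N^d$, and partition $E$ according to the first configuration in this enumeration that the sequence visits. Apply Kac's formula on each of these invariant sets. It expresses $\pi_0$ as a series of positive multiples of vectors $\psi(z)$, where each $z$ is a cycle of the full net occurring with positive probability. By Lemma 2.1,
$$\pi_0=\sum_{a=1}^s\gamma_a\psi(z_a)$$
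for finitely many such cycles, with $\gamma_a\ge0$.

Add the multiples of the segments $[0,\psi(z_a)]$ to the family of Lemma 6.2. Let $C$ be the constant of Proposition 5.2 for this tame family. This constant is fixed before the parameters below.

*Step 3: parameters.* Fix a sufficiently small $\varepsilon>0$.

In each sequence, consider the pairs of a configuration and a transition of the highest level occurring in that sequence. Select the first occurring pair in a fixed enumeration. Almost surely it recurs in both directions. Hence we can choose $\ell$ so that, with probability above $1-\varepsilon$, two of its occurrences in $[0,\ell]$ are at least $(1-\varepsilon)\ell$ apart.

Choose $K\ge b$ above all counter values of the cycles $z_a$. Take it so large that, with probability above $1-\varepsilon$, all finite counter values in $[0,\ell]$ are at most $K$. Call a loop *small* if it has length at most $\ell$ and starts with values at most $K$. Let $A$ be the number of small loops.

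Consider any list $v_1,v_2,\dots$ of at most $C$ small loops or cycles $z_a$. Introduce a nonnegative unknown $\lambda_{j,v'}$ for each proper subrun $v'$ of $v_j$, using only the empty subrun for the $z_a$. Put
$$u_j=\sum_{v'}\lambda_{j,v'}\big(\psi(v_j)-\psi(v')\big).\tag{4}$$
Requiring selected coordinates of the vectors $\Delta(u_1+\dots+u_j)$ to be nonpositive, or zero, defines a rational polyhedral cone. There are finitely many such cones. Choose $M\ge1$ so that each is generated by integer vectors of sum at most $M$.

Finally, choose an integer $R>AM/\varepsilon$, and put $K'=K+b(M\ell+R\ell+1)$.

*Step 4: a flow.* Call a factor of length $\ell$ *good* if, for some $F\subseteq[d]$:

- throughout the factor, the counters in $F$ are at most $K$ and the others exceed $K'$;
- it contains a factor $v$ of length at least $(1-\varepsilon)\ell$, with no effect on $F$, whose first transition has level $m(v)$.

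This is a clopen event of probability above $1-2\varepsilon$. For large $k$ and a suitable offset, we can cut $w_k$ into *chunks* of length $\ell$ so that all but $O(\varepsilon L)$ positions lie in good chunks. Here and below, the implied constants depend only on the net and $Z$.

Select one factor $v$ in each good chunk with $F\ne[d]$. It is a small loop on $F$. Group the chunks into *blocks* of $R$, allowing shorter blocks at the ends. A selected loop is *abundant* if it is selected at least $M$ times in its block. The other selected loops cover $O(\varepsilon L)$ positions.

Replace each configuration $x$ by $\max(x-K',0)$, taken componentwise. Make each abundant occurrence $v$ a free step with data $(X_v,\psi(v))$. Make every remaining transition a fixed step. Give the starting node of each step the level of its first transition. Append free steps with vectors $\gamma_aL\psi(z_a)$ and the corresponding segments as polytopes. This defines a flow $f$.

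The good chunks with $F=[d]$ contribute no displacement. Their transition counts sum to $\pi_0L+O(\varepsilon L)$, by the choice of $K$. Consequently,
$$p(f)=\psi(w_k)+O(\varepsilon L),\qquad n(f)+\|Zp(f)\|=O(\varepsilon L).$$
For small $\varepsilon$, Proposition 5.2 applies.

*Step 5: integer deletions.* Write the resulting nonzero $u_j$ in the form (4). Consider the cone that keeps each nonpositive coordinate of the partial sums nonpositive, and each zero coordinate zero. The vector $\lambda$ is a nonnegative combination of nonzero integer points $\lambda'$ of this cone with $|\lambda'|\le M$.

Fix such a $\lambda'$. For each loop $v_j$, replace $\lambda'_{j,v'}$ of its selected occurrences in its block by $v'$. Abundance lets us choose all these occurrences distinct. The total effect is unchanged, and no counter deviates by more than $bM\ell$.

We check that the result is a run, one counter $i$ and one block at a time.

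- Suppose counter $i$ exceeds $b(M\ell+1)$ throughout the block. Then it is not tested there, and it remains above $b$.
- Otherwise it is at most $K'$ throughout the block. It therefore vanishes at the corresponding nodes of $f$, and it belongs to $F$ for every loop selected in the block. Replacements in this block have no net effect on it. By condition 3 of Proposition 5.2, replacements in earlier blocks have raised it by a nonnegative amount, and this amount is zero if the block tests it. Thus the retained transitions and the replacement loops satisfy their conditions on counter $i$.

Next delete the prescribed number of occurrences of each $z_a$. These cycles have positive frequency, so enough disjoint occurrences exist. They avoid the selected loops, where some counter exceeds $K'$. Deleting a cycle of the full net preserves a run.

Each $\lambda'$ thus yields a proper subrun $w'$. A nontrivial nonnegative combination of the vectors $\psi(w_k)-\psi(w')$ equals $\sum u_j$, which $Z$ annihilates. Normalizing the coefficients contradicts the choice of $w_k$. ∎

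*Proof of Theorem 3.4.* Apply Proposition 6.1 with $Z=0$ to a shortest subrun $w'$ of $w$. It has no proper subrun, and $n(w')\le n(w)$. ∎

**Theorem 6.3 (Nested tests).** *Let $P$ be a tensor-free program whose tests form a chain. There is $C$ such that every proof of a fact $\mathcal A$ can be shortened, by deleting clause applications, to a proof of $\mathcal A$ of size at most $C(|\mathcal A|+1)$.*

*Proof.* Read each clause $H\mathrel{\circ\!-}B\mathbin{\&}no_S$ as a transition from $H$ to $B$. A proof with leaf $H\mathrel{\circ\!-}\mathbf 1$ is a run from $\mathcal A$ to $H$, and Theorem 3.4 applies.

For a leaf $H\mathrel{\circ\!-}\top$, append transitions that discard one atom each, until $H$ is reached. In a subrun these transitions still come last. Dropping them leaves a run to a fact containing $H$. ∎

All facts in the shortened proof have size $O(|\mathcal A|+1)$. Expanding the tests into the LO$_{\mathbf 1}$ clauses of Section 3 therefore leaves the depth linear. So the fixpoint operator of [BDM01] produces the encoded goal within linearly many iterations.

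## 7 Programs with Tensor

We now allow tensor and exclude tests. Define *rank at most $j$* inductively. A leaf has rank at most $j$ for every $j\ge0$. A unary step preserves the bound. A binary step has rank at most $j$ if one premise has rank at most $j$ and the other has rank at most $j-1$.

The following lemma is a form of a theorem of Bizière, Leroux and Sutre [BLS26]. We include a proof, based on their method, for our clauses.

**Lemma 7.1.** *For every program without tests there is $J$ such that every provable fact has a proof of rank at most $J$.*

*Proof.* Label each node by its clause, its contexts, and the body $B$ that its parent requires of it. At the root, allow the empty fact or any body contained in the conclusion. Compare labels by equality of clauses and required bodies, and by inclusion of contexts.

Write $\sigma\preceq\tau$ if the root labels are so related, and each immediate subproof of $\sigma$ is $\preceq$ some subproof of the corresponding immediate subproof of $\tau$. We then say that $\tau$ *dominates* $\sigma$. By Kruskal's theorem, there is a finite set $\mathcal S$ such that every proof dominates a member of $\mathcal S$. Let $[\tau]$ denote the conclusion of $\tau$.

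Suppose $\sigma\preceq\tau$ and $\sigma\preceq\tau'$. We construct an *amalgam* with conclusion $[\tau]+[\tau']-[\sigma]$ and size $|\tau|+|\tau'|-|\sigma|$. It dominates $\tau$ and $\tau'$, and each of its subproofs dominates a subproof of one of them.

The construction is by induction on $\sigma$. At the root, add the contexts of $\tau$ and $\tau'$ and subtract those of $\sigma$. For an immediate subproof $\sigma_i$, write the corresponding subproofs as $D(\alpha)$ and $D'(\alpha')$, where $D,D'$ are proofs with a hole and $\sigma_i\preceq\alpha,\alpha'$. Use $D'(D(\alpha''))$, where $\alpha''$ is the amalgam of $\alpha$ and $\alpha'$. The holes receive surpluses $[\alpha']-[\sigma_i]$ and $[D(\alpha)]-[\sigma_i]$. Both are nonnegative, and they pass to the root as contexts because there are no tests. This only increases labels, so the domination claims follow.

For $R\subseteq\mathcal S$, call a proof *$R$-covered* if each of its subproofs dominates a member of $R$. Let $j_0$ bound the ranks in $\mathcal S$. We show by induction on size that the conclusion of an $R$-covered proof has a proof of rank at most $j_0+|R|$.

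Only a binary root needs attention. Let its premises be $\tau_1,\tau_2$, and choose $\sigma\in R$ with $\sigma\preceq\tau_1$.

- If no subproof of $\tau_2$ dominates $\sigma$, then $\tau_2$ is $(R\setminus\{\sigma\})$-covered. Apply the induction hypothesis to both premises.
- Otherwise, amalgamate $\tau_1$ into such a subproof, and replace the first premise by $\sigma$. The root clause still applies and has the same conclusion. The new second premise is $R$-covered and smaller than the original proof. Apply the induction hypothesis to it.

Taking $R=\mathcal S$ proves the lemma. ∎

**Theorem 7.2 (Tensor).** *For every program without tests there is $C$ such that every provable fact $\mathcal A$ has a proof of size at most $C(|\mathcal A|+1)$.*

*Proof.* We build a net with registers $R_0,\dots,R_J$, in this order, each holding a fact. Further untested counters encode finite control.

Procedure $D_j$ starts with $R_0,\dots,R_j$ empty. It loads the conclusion of a leaf into $R_j$, adding the context one atom at a time for a $\top$-clause. It then performs any number of the following operations.

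- Apply a unary clause to $R_j$, from premise to conclusion.
- If $j>0$, call $D_{j-1}$. Remove the two bodies of a tensor clause from $R_j$ and $R_{j-1}$, in either assignment. Move atoms from $R_{j-1}$ to $R_j$, test that $R_0,\dots,R_{j-1}$ are empty, and add the head to $R_j$.

The depth of calls is bounded, so the control is finite. The tests are nested. By induction on $j$, the possible outputs of $D_j$ are exactly the conclusions of proofs of rank at most $j$. A run yields such a proof with at most one node per transition. Apply Lemma 7.1, and then Theorem 3.4 to a run of $D_J$ with output $\mathcal A$. ∎

## 8 Applications

We use one-sided sequents, with formulas in negation normal form.

**Corollary 8.1.** *Let $\Phi$ be a finite set of propositional linear logic formulas not containing $\&$. There is $C$ such that every provable sequent with $n$ formula occurrences, all from $\Phi$, has a cut-free proof with at most $C(n+1)$ inferences.*

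*Proof.* Close $\Phi$ under subformulas. Use the dyadic calculus of [And92], whose sequents $\vdash\Theta:\Gamma$ have a set $\Theta\subseteq\Phi$ of reusable formulas. Represent such a sequent by a control atom $q_\Theta$ and an atom $\langle F\rangle$ for each occurrence of $F$ in $\Gamma$.

Every rule other than promotion and $\top$ becomes a clause without tests. For example, the tensor rule becomes
$$q_\Theta\,⅋\,\langle F\otimes G\rangle\mathrel{\circ\!-}(q_\Theta\,⅋\,\langle F\rangle)\otimes(q_\Theta\,⅋\,\langle G\rangle).$$
Promotion has finitely many possible conclusions $\vdash\Theta:{!F}$. Make each provable one a $\mathbf 1$-clause, and fix a proof of it. For the rule $\top$, use another control atom $w_\Theta$ with the clauses
$$w_\Theta\mathrel{\circ\!-}\mathbf 1,\qquad w_\Theta\,⅋\,\langle F\rangle\mathrel{\circ\!-}w_\Theta,\qquad q_\Theta\,⅋\,\langle\top\rangle\mathrel{\circ\!-}w_\Theta.$$
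Every provable fact has exactly one control atom, so the encoding is faithful. Each clause application translates back into boundedly many inferences, including weakenings and contractions on $\Theta$. Theorem 7.2 applies. ∎

**Corollary 8.2.** *Fix a program as in Theorem 6.3 or 7.2, or a set of formulas as in Corollary 8.1. Provability is in NL for goals written out in full, and in PSPACE for binary multiplicities. For some fixed program the latter problem is PSPACE-complete.*

*Proof.* In each case it suffices to guess a run of linear length in a fixed net. We store only its current configuration and a step counter, in binary. Hardness follows from [DHR23], which gives a fixed vector addition system with states for which reachability from a binary initial configuration is PSPACE-hard. ∎

Because Theorem 3.4 only deletes steps, it also preserves observable behaviour.

**Corollary 8.3.** *Fix a net with initial and final configurations, and label each transition by a letter or by the empty word. Every accepted word $u$ has an accepting run of length $O(|u|+1)$. In particular, the accepted language is in NL.*

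*Proof.* Add an untested counter that counts the transitions labelled by letters. A subrun must retain all of them, and therefore reads the same word. ∎

## 9 Related Works

The starting point is [BDM01], where termination for LO follows from Dickson's lemma. That argument depends on weakening, which fails in LO$_{\mathbf 1}$.

Petri nets are the case with neither tests nor tensor. The question of their complexity for a fixed net goes back to Hack [Hac76], and a linear bound on shortest runs was conjectured by Jecker; see [DHR23, PSS25]. The general upper bound in fixed dimension is primitive recursive [LS19]. Leroux [Ler19] proved a bound linear in the displacement, with an explicit constant, for *mutually* reachable configurations. Theorem 3.4 needs no reversibility, allows nested tests, and finds the short run inside the given one. Its constant is not explicit, so it does not settle the questions of [PSS25] that require a computable dependence on the net.

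Reinhardt [Rei08] proved that reachability with nested zero tests is decidable, and Guttenberg, Czerwiński and Lasota [GCL25] obtained an Ackermannian upper bound. The correspondence between branching systems and multiplicative exponential linear logic is due to de Groote, Guillaume and Salvati [dGGS04]. Lemma 7.1 comes from [BLS26], and the ordering of runs behind it goes back to Jančar [Jan90].

Ignoring a large counter and using induction on the dimension is Rackoff's idea [Rac78]. Tameness is a uniform version of Hoffman's bound for systems of linear inequalities [Hof52]. The passage from long finite sequences to a shift-invariant measure is the standard correspondence of ergodic theory.

## 10 Conclusions and Future Work

We have shown that provable goals of a fixed program have proofs of linear size, both with nested absence tests and with tensor. For tensor-free programs, the chain condition exactly describes the families of tests that guarantee this.

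*Effective constants.* Our arguments use compactness. We do not know whether a valid constant can be computed from the program.

*Tests together with tensor.* We have not treated their combination. Lemma 7.1 moves resources between branches, and a test can block that move.

*First-order programs.* A natural next case is one atom carrying a stack, which corresponds to pushdown vector addition systems. Our induction on test levels does not cover it.
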